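\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\boxremark}[1]{\medskip\noindent\fbox{\parbox{0.98\linewidth}{\begin{remark}#1\end{remark}}}\medskip}

\title{Losing Privacy Amplification by Iteration\\ via Per-Epoch Random Sparsification}
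\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sparsification (RS), proposed by Zhu and Blaschko, masks a random set of gradient coordinates before the clipping and noise of differentially private SGD (DP-SGD). Their convergence analysis draws a new mask at every iteration, while their algorithm keeps each mask for an epoch. Composition gives both variants the same privacy guarantee. We show that they differ sharply when only the final model is released. On smooth strongly convex objectives, the privacy loss of the last iterate of DP-SGD stays bounded as the number of iterations $T$ grows, and fresh masks preserve this property. Keeping each mask for just two iterations destroys it. For every sparsification rate, every epoch length $k\ge2$ and every learning rate, we construct a smooth strongly convex problem on which one linear statistic of the last iterate attains the full-batch composition bound to any prescribed accuracy. The condition number is independent of $T$, the dimension is polynomial in $T$, and the masks may be secret. The privacy guarantee of per-epoch RS therefore cannot be improved, even in this favorable setting. The cause is a ratchet effect that turns the privacy noise into a systematic force. The same effect makes noisy gradient descent with per-epoch RS diverge on a smooth convex function in fixed dimension.
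\end{abstract}

\section{Introduction}
A model trained on personal records can disclose them. Differential privacy (DP) limits this disclosure by requiring that no single record has much effect on the distribution of the output.

\begin{definition}[$(\varepsilon,\delta)$-DP \citep{dwork}]
Call two datasets neighbors if one is the other with one example added. A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $X,X'$ and all events $\mathcal E$,
\begin{equation}
\Pr[\mathcal M(X)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(X')\in\mathcal E]+\delta .
\end{equation}
\end{definition}

DP-SGD \citep{abadi} clips each individual gradient by $\clip_C(g):=g\min(1,C/\|g\|)$ and adds Gaussian noise to the sum. \citet{zhu} add random sparsification (RS). A random mask $m\in\{0,1\}^d$ removes a fraction $r$ of the coordinates before clipping, which gives
\begin{equation}
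\mathcal M(X):=\sum_{x\in X}\clip_C\big(m\odot g(x)\big)+m\odot\mathcal N(0,C^2\sigma^2I_d).
\end{equation}
They prove that, for every mask, this mechanism has the guarantee of the unmasked one. The cost of $T$ iterations follows by composition and does not depend on how often the mask is redrawn. Their convergence analysis uses a new mask at each iteration (\emph{per-iteration randomization}). Their algorithm keeps each mask for an epoch (\emph{per-epoch randomization}), which works better in their experiments and needs less communication \citep[Section 4.2]{zhu}.

Composition protects the entire trajectory, and it can be far from tight when only the last iterate is released. On smooth strongly convex objectives, DP-SGD forgets its early iterations and its privacy loss stays bounded as $T\to\infty$. This is called privacy amplification by iteration \citep{feldman,chourasia,altschuler}. RS only discards coordinates, and it chooses them independently of the data. It is natural to expect that its guarantee can be improved in the same way.

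\subsection{Our contribution}
We show that under per-epoch randomization no such improvement exists. Suppose that each mask is kept for $k\ge2$ iterations.

Our main result, Theorem~\ref{thm:main}, gives smooth strongly convex problems on which the last iterate retains the contribution of one example from all $T$ iterations. For full batches, it is as revealing as composition allows the whole trajectory to be, up to an arbitrarily small error (Corollary~\ref{cor:tight}). This holds for every $r\in(0,1)$ and every learning rate, however small. The condition number does not depend on $T$. On the same datasets, the privacy loss is bounded independently of $T$ if $r=0$ or $k=1$.

Our second result concerns optimization. With per-epoch masks, noisy gradient descent can climb a smooth convex function forever, with expected loss growing at least linearly in $T$ (Theorem~\ref{thm:diverge}). With per-iteration masks, its average loss stays bounded.

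Both results come from one observation. In a stationary state, the \emph{masked} gradient has mean zero. If the mask is fresh, the full gradient then has mean zero too. If the mask is kept, the iterate becomes correlated with it, and the frozen coordinates can carry a gradient with nonzero mean. We compute this mean for a system of two coordinates. We then use many copies of that system to cancel the restoring force of a strongly convex loss in one direction.

\paragraph{Paper organization:} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} states the privacy results, and Section~\ref{sec:construction} describes the construction. Section~\ref{sec:further} treats reconstruction and divergence. The proofs are in the Appendix.

\section{Related works}\label{sec:related}
\citet{feldman} introduce privacy amplification by iteration. \citet{chourasia} and \citet{ye} prove bounds independent of $T$ for smooth strongly convex losses. \citet{altschuler} cover convex losses on bounded domains, and \citet{bok} sharpen these bounds. These works update and perturb every coordinate at every iteration. The closest result for random update directions is due to \citet{chien}. They obtain a convergent bound for a zeroth-order method that draws fresh directions at each iteration and adds some isotropic noise.

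Negative results are known without convexity. \citet{annamalai} designs a non-convex loss that stores the information of all iterations in the last one. \citet{cebere} and \citet{steinke} study related adversarial gradients and losses. We share with these works the idea of making the model remember its history. Their constructions are free to choose non-convex dynamics, whereas our objective is strongly convex with a fixed condition number. To our knowledge, no earlier work shows that reusing a data-independent mask removes amplification by iteration on such objectives.

Private coordinate and block methods are studied by \citet{mangold} and \citet{maranjyan}, whose focus is utility under composition. A coordinate update with a fresh random block is known to be non-expansive in mean square \citep{combettes}, and \citet{ding} use a property of this kind for Langevin sampling. Our results show that the freshness of the block is essential.

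The idea that unbiased noise can produce directed motion out of equilibrium comes from the physics of Brownian ratchets \citep{magnasco,reimann}. We borrow the idea and the name, but use no result from that literature.

\section{Releasing the last iterate under random sparsification}\label{sec:theory}
\paragraph{Notation \& Terminology}
Let $p:=1-r>0$. An \emph{epoch} is a block of $k$ iterations starting at a multiple of $k$. For each epoch, a mask is drawn independently and uniformly from the vectors in $\{0,1\}^d$ with $\lceil pd\rceil$ ones. We write $m_t$ for the mask in use at iteration $t$. Starting from $w_0=0$, DP-SGD with RS, learning rate $\gamma$ and weight decay $\lambda$ is
\begin{equation}\label{eq:alg}
w_{t+1}=w_t-\gamma\,m_t\odot\Big(\lambda w_t+\frac1B\Big[\sum_{x\in\cB_t}\clip_C\big(m_t\odot\nabla\ell(w_t;x)\big)+\sigma C\xi_t\Big]\Big),\qquad \xi_t\sim\mathcal N(0,I_d).
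\end{equation}
The batch $\cB_t$ contains each example independently with probability $q$. For neighbors $X$ and $X'=X\cup\{x'\}$, we write $w_t$ and $w_t'$ for the two runs. Both use the normalizer $B=qn\ge1$, where $n=|X|$.

A dataset is \emph{admissible} if each loss $\ell(\cdot\,;x)$ is either (i) convex, $G$-smooth and $C$-Lipschitz, or (ii) linear. Losses of the first type are never clipped. For those of the second type, the clipped gradient does not depend on $w$. Thus clipping cannot introduce non-convexity, and with weight decay the objective is smooth and $\lambda$-strongly convex.

\begin{table}[h]
\centering\small
\begin{tabular}{clcl}
\toprule
$r,\ p$ & Fractions of removed and kept coordinates & $k$ & Iterations per mask\\
$C,\ \sigma$ & Clipping bound and noise multiplier & $q$ & Sampling probability\\
$G,\ \lambda$ & Smoothness and weight decay & $\mu$ & $q\sqrt T/\sigma$\\
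\bottomrule
\end{tabular}
\caption{Main notation.}
\end{table}

\subsection{Releasing the last iterate under per-iteration randomization}
We first record a baseline, in exactly the model of our lower bound. Its proof adapts known ideas: mean-square contraction of random coordinate updates, and an intermediate process as in \citet{chien}.

\begin{proposition}\label{prop:fresh}
Consider \eqref{eq:alg} on admissible datasets with $k=1$ or $r=0$. Let $\lambda>0$, $\gamma\le1/(3G+3\lambda)$ and $\beta:=\gamma\lambda p$. Suppose that the adaptive composition of $L\ge1$ Gaussian mechanisms with sampling probability $q$ and noise multiplier $\sigma$ is $(\varepsilon,\delta)$-DP. Then, for all $T$ and $d$, the last iterate is $(\varepsilon,\delta+e^\varepsilon\tau_L)$-DP, where
\begin{equation}
\tau_L:=\frac{2}{\sigma\beta\sqrt p}\,e^{-\beta L/2}.
\end{equation}
\end{proposition}

\boxremark{\label{rem:fresh}With fresh masks, only a bounded number of final iterations has to be paid for. Taking $L=1$ and $\varepsilon=0$ shows that the total variation distance between $w_T$ and $w_T'$ is $O(1/(\sigma\beta\sqrt p))$, whatever $T$ and $d$ are.}

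\subsection{Releasing the last iterate under per-epoch randomization}
\begin{theorem}\label{thm:main}
Fix $r\in(0,1)$, $k\ge2$, $q\in(0,1]$, $\gamma,G,C>0$ and $\zeta\in(0,1)$. There are $\lambda_0\in(0,G]$ and $T_0$ such that the following holds for all $\lambda\in[0,\lambda_0]$, $T\ge T_0$ and $\sigma\ge1$. In dimension $d=3T^8$, there are admissible neighbors $X,X'$ and a fixed linear functional $S$ such that the runs of \eqref{eq:alg} can be coupled with $Z\sim\mathcal N(0,1)$ so that
\begin{equation}\label{eq:main}
\Pr\big[|S(w_T)-Z|>\zeta\big]\le\zeta,\qquad
\Pr\big[|S(w_T')-Z-\mu|>\zeta(1+\mu)\big]\le\zeta,
\end{equation}
where $\mu:=q\sqrt T/\sigma$. For $q=1$, one can take $n=O(\sigma T^6)$.
\end{theorem}

For $q=1$, the whole trajectory is a composition of $T$ Gaussian mechanisms. By the composition theorem of \citet{dong}, it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$ and arbitrary losses, where
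\begin{equation}
\delta_\mu(\varepsilon):=\Pr\Big[Z>\frac\varepsilon\mu-\frac\mu2\Big]-e^\varepsilon\Pr\Big[Z>\frac\varepsilon\mu+\frac\mu2\Big].
\end{equation}
Theorem~\ref{thm:main} matches this bound.

\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:main}, the last iterate is not $(\varepsilon,\delta)$-DP on admissible datasets for any $\delta<\delta_\mu(\varepsilon)-\zeta(2+\mu+2e^\varepsilon)$.
\end{corollary}

For $q<1$, the central limit approximation to composition has parameter $q\sqrt{T(e^{1/\sigma^2}-1)}$ \citep{bu}. For $\sigma\ge1$ this is at most $\sqrt{e-1}\,\mu$, and it is asymptotic to $\mu$ as $\sigma\to\infty$.

\boxremark{Take $\gamma\le1/(6G)$, $\lambda=\lambda_0$ and $q=1$, and calibrate the noise to a fixed budget $\mu$, so that $\sigma=\sqrt T/\mu$. Without masks, or with fresh masks, the last iterates on $X$ and $X'$ are within total variation distance $O(T^{-1/2})$. If each mask is used twice, they use up the budget, up to the error in Corollary~\ref{cor:tight}. The adversary needs neither the masks nor any intermediate iterate.}

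\section{Construction of the loss}\label{sec:construction}
We measure $w$ in units of $\sigma_0:=\gamma\sigma C/B$ and absorb the learning rate into the loss. The noise then has unit variance, and $G$-smoothness becomes $\gamma G$-smoothness. We write masks as diagonal matrices $M_t$. This section defines the construction and explains it informally.

\subsection{A ratchet on two coordinates}
A \emph{cell} is a pair of coordinates with loss $\frac12z^\top Az$, where
\begin{equation}\label{eq:cell}
A:=a\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad 0<a\le\tfrac15,\qquad z_{t+1}=(I-M_tA)z_t+M_t\xi_t .
\end{equation}
Put $\Phi(t,s):=(I-M_{t-1}A)\cdots(I-M_sA)$ and $\Phi(t,t):=I$. In the \emph{stationary cell}, time runs over all integers, the two mask bits of each epoch are independent Bernoulli$(p)$ variables, and $z_t=\sum_{s<t}\Phi(t,s+1)M_s\xi_s$.

Suppose that a weak vector field $\eta\phi$ is added to the gradient. To first order in $\eta$, it displaces the cell by $-\eta\sum_{s<t}\Phi(t,s+1)M_s\phi(z_s)$. The total gradient then changes by $\eta R_t(\phi)$, with average $\eta\cR(\phi)$, where
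\begin{equation}\label{eq:R}
R_t(\phi):=\phi(z_t)-A\sum_{s<t}\Phi(t,s+1)M_s\phi(z_s),\qquad \cR(\phi):=\frac1k\sum_{t=0}^{k-1}\E R_t(\phi).
\end{equation}

\begin{lemma}\label{lem:ratchet}
Let $p\in(0,1)$, $k\ge2$ and $\one:=(1,1)^\top$. For $\phi_2(z):=\ip\one z^2\one$, as $a\to0$,
\begin{equation}\label{eq:ratchet}
\cR(\phi_2)=-\frac{(k-1)\,p(1-p)}4\,a\,\one+O(a^2).
\end{equation}
For every sufficiently small $a$, there are $h_0,\nu>0$ such that $h(z):=h_0\sin(\nu\ip\one z)$ satisfies $\|\nabla^2h\|\le a/2$ and $\cR(\nabla h)\neq0$.
\end{lemma}

The factor $(k-1)p(1-p)$ displays the two ingredients: some coordinates must be frozen, and the mask must be reused.

\subsection{Canceling the restoring force}
Fix $a$ and $h$ as in Lemma~\ref{lem:ratchet}, with $5a\le\min(1,\gamma G)$. Abbreviate $\cR:=\cR(\nabla h)$. For a small $\alpha>0$, set
\[
b:=\alpha\,\cR/\|\cR\|\in\R^2,\qquad \eta:=\alpha^2 .
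\]
In dimension $d=3N$, write $w=(v,w^1,\dots,w^N)$ with $v\in\R^N$ and $w^j\in\R^2$. Let $e:=N^{-1/2}(1,\dots,1)^\top\in\R^N$, and define
\[
u:=\ip ev,\qquad v^\perp:=v-ue,\qquad \theta:=u/\sqrt N,\qquad y^j:=w^j-\theta b .
\]
Our objective, including weight decay, is
\begin{equation}\label{eq:f}
f(w):=\sum_{j=1}^N\Big[\frac12(y^j)^\top Ay^j+\sin(\eta\theta)\,h(y^j)\Big]+\frac c2u^2+\frac\eta2\|v^\perp\|^2 .
\end{equation}
The variable $u$ switches the ratchets on with strength proportional to $u$. Through the coupling $b$, they push $u$ away from zero with a mean force of about $\alpha^3\|\cR\|u$. We choose $c=\alpha^3\|\cR\|+O(\alpha^4)$ to balance this push. Convexity only requires $c$ to exceed a quantity of order $\eta^2=\alpha^4$, so $f$ is strongly convex.

As a result, $u$ moves almost as if the loss were flat in that direction. The added example has a linear loss that pushes along $e$, and $u_T$ accumulates all of its contributions. The cells add noise to $u$ only at relative size $O(\alpha)$.

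\section{Further consequences of reused masks}\label{sec:further}
\paragraph{Reconstruction from the final model}
\citet[Section 5]{zhu} show that sparsification hinders reconstruction from a released gradient. For the final model, per-epoch RS can have the opposite effect, even if no gradient is ever clipped.

\begin{corollary}\label{cor:rec}
In Theorem~\ref{thm:main}, the added example can be replaced by one with loss $-xC\ip ev$, where $x\in[-1,1]$ is secret. The dataset $X$ and the functional $S$ do not depend on $x$, and
\[
\Pr\big[|S(w_T')-Z-x\sqrt p\,\mu|>\zeta(1+\mu)\big]\le\zeta .
\]
\end{corollary}

Thus, for any fixed $\sigma\ge1$ and large $T$, the estimate $S(w'_T)/(\sqrt p\,\mu)$ is within $2\zeta/\sqrt p$ of $x$ with probability at least $1-2\zeta$. With fresh masks and large $\sigma$, Remark~\ref{rem:fresh} shows that all values of $x$ are nearly indistinguishable at every $T$.

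\paragraph{Divergence on a convex function}
Now remove clipping, sampling and weight decay. This leaves the full-batch case of noisy SGD with RS \citep[Section 3.1]{zhu}:
\begin{equation}\label{eq:noisy}
w_{t+1}=w_t-\gamma\,m_t\odot\big(\nabla\cL(w_t)+\sigma\xi_t\big),\qquad w_0=0 .
\end{equation}
Let $\cL$ be convex and $G$-smooth with a minimizer $w^*$. For $k=1$ and $\gamma\le1/G$, the usual argument, recalled in Appendix~\ref{app:diverge}, gives
\begin{equation}\label{eq:convexrate}
\frac1T\sum_{t<T}\E\cL(w_t)-\cL(w^*)\le\frac{\|w^*\|^2}{\gamma pT}+\gamma\sigma^2d .
\end{equation}
No bound that stays finite as $T\to\infty$ holds for $k\ge2$.

\begin{theorem}\label{thm:diverge}
For all $r\in(0,1)$, $k\ge2$ and $\gamma,G,\sigma>0$, there are a dimension $d$ and a convex $G$-smooth function $\cL:\R^d\to\R$ that attains its minimum, such that \eqref{eq:noisy} satisfies
\[
\liminf_{T\to\infty}\ \frac{\E\cL(w_T)}T>0 .
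\]
\end{theorem}

The gradient stays bounded in mean square during this ascent. Stationarity bounds with a noise floor, such as those of \citet{zhu}, are therefore unable to detect it.

\section{Discussion and conclusion}
The frequency at which masks are redrawn is invisible to composition, but it decides whether the convex theory of DP-SGD applies. With fresh masks, the last iterate forgets old iterations. With per-epoch masks, smoothness and strong convexity alone give no dimension-free improvement on full-batch composition. A last-iterate accountant for DP-SGD should therefore not be applied to a method that freezes random coordinates for several steps without a separate proof. The composition guarantee of \citet{zhu} remains valid, and our result shows that it is the right one to use.

\textbf{Scope and Limitations}: These are worst-case constructions, tuned to $r$, $k$ and $\gamma$. The condition number is a large constant, and we have not optimized the dimension $3T^8$. We do not claim that the effect is visible in ordinary training. We keep $r$ constant and use no momentum, as in the convergence analysis of \citet{zhu}, so their gradual cooling schedule is not covered. For $q<1$, we match the central limit parameter of composition only up to the factor stated after Corollary~\ref{cor:tight}. The smallest condition number at which amplification fails remains open.

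\appendix
\section*{Appendix}
Appendix~\ref{app:fresh} proves the baseline and is independent of the rest. Appendix~\ref{app:ratchet} analyzes a single cell. Appendix~\ref{app:main} proves the privacy lower bound, and Appendix~\ref{app:diverge} proves divergence. The letter $K$ denotes constants that depend only on $p,k,a,h$ and may change from line to line. In particular, they do not depend on $\alpha,N,T,q$ or $\sigma$.

\section{Proof of amplification under per-iteration randomization}\label{app:fresh}
\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
We may assume that $k=1$ and $T>L$. Let $w''$ be the run that uses $X$ for $t<T-L$ and $X'$ afterwards. By composition, $w_T$ and $w''_T$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. It remains to show that $\mathrm{TV}(w_T',w_T'')\le\tau_L$.

\emph{Coupling.} Let $\cA_t$ be the union of the supports of $m_t,\dots,m_{T-1}$, with $\cA_T=\emptyset$. Let $\tilde w$ follow the update rule of $w''$, sharing its masks and sampling decisions with $w'$, but with noise $\xi_t+\varsigma_t$. Put $\Delta_t:=w'_t-\tilde w_t$. Let $\Delta_t^+$ be the value that $\Delta_{t+1}$ would take if $\varsigma_t=0$. It does not depend on $\xi_t$.

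Choose $-\sigma_0\varsigma_t$ to be the restriction of $\Delta_t^+$ to $\cA_t\setminus\cA_{t+1}$, the coordinates being updated for the last time. By induction, $\Delta_t$ is supported on $\cA_t$, so $\tilde w_T=w_T'$. Given all masks and batches, $\varsigma_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. The chain rule for relative entropy, data processing and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\mathrm{TV}(w_T',w_T'')^2\le\frac14\sum_{t<T}\E\|\varsigma_t\|^2 .
\end{equation}

\emph{Contraction.} Condition on all the sizes $|\cA_0|,\dots,|\cA_T|$. Condition further on $\cA_t$ and on the masks, batches and noise before time $t$. This determines $\Delta:=\Delta_t$. The law of the remaining masks is invariant under permutations of $\cA_t$. Hence $m_t$ keeps each coordinate of $\cA_t$ with the same probability $p_t\ge p$, and keeps no other coordinate.

Let $g_x:=\nabla\ell(w_t';x)-\nabla\ell(\tilde w_t;x)$. Let $\hat g$ be $1/B$ times the sum of $g_x$ over the batch used by $\tilde w$, and let $\bar g$ be its mean over that batch. Convexity and smoothness give $\|g_x\|^2\le G\ip\Delta{g_x}$. There are at most $2n$ examples, so $\|\bar g\|^2\le2G\ip\Delta{\bar g}$. Also $\E\|\hat g-\bar g\|^2\le(G/B)\ip\Delta{\bar g}$. It follows that
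\[
\E\|\lambda\Delta+\hat g\|^2\le(3G+2\lambda)\ip\Delta{\lambda\Delta+\bar g},
\]
and therefore
\[
\E\|\Delta-\gamma m_t\odot(\lambda\Delta+\hat g)\|^2\le\|\Delta\|^2-\gamma p_t\ip\Delta{\lambda\Delta+\bar g}\le(1-\beta)\|\Delta\|^2 .
\]
By admissibility, the vector on the left is $\Delta_t^+$ when $t\ge T-L$. For earlier $t$, it differs from $\Delta_t^+$ by at most $\sigma_0/\sigma$ in norm. Write $i:=T-1-t$. Minkowski's inequality and $1-\sqrt{1-\beta}\ge\beta/2$ now give, conditionally on the sizes alone,
\[
\E\|\Delta_t^+\|^2\le\Big(\frac{2\sigma_0}{\sigma\beta}\Big)^2(1-\beta)^{\max(L-i,0)} .
\]

\emph{Cost of the shifts.} Given also $m_t$ and $\cB_t$, the set $\cA_t\setminus\cA_{t+1}$ is a uniform subset of the support of $m_t$ with a prescribed size. The unconditional mean of its relative size is $(1-\lceil pd\rceil/d)^i\le(1-p)^i$. Since $\beta\le p/3$,
\[
\sum_{t<T}\E\|\varsigma_t\|^2\le\frac4{\sigma^2\beta^2}\sum_{i\ge0}(1-p)^i(1-\beta)^{L-i}\le\frac{6e^{-\beta L}}{\sigma^2\beta^2p}.
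\]
Together with \eqref{eq:pinsker}, this proves the claim.
\end{proof}

\section{Proof of the ratchet effect}\label{app:ratchet}
\begin{lemma}\label{lem:decay}
Suppose that masks are independent across epochs and independent of the noise, and that each bit of a cell equals one with probability at least $p$. Let $\mathcal F_s$ be generated by all the noise and all masks up to time $s$. There is $\rho\in(0,1)$, depending only on $p,k,a$, such that for $t\ge s$,
\[
\|\Phi(t,s)\|\le\sqrt3,\qquad \E\big[\|\Phi(t,s)\|^2\mid\mathcal F_s\big]\le K\rho^{2(t-s)} .
\]
\end{lemma}
\begin{proof}
The eigenvalues of $A$ are $a$ and $3a\le1$. With $\|z\|_A^2:=z^\top Az$, every mask $M$ satisfies
\[
\|(I-MA)z\|_A^2=\|z\|_A^2-2\|MAz\|^2+\|MAz\|_A^2\le\|z\|_A^2-\|MAz\|^2 .
\]
This gives the first bound. At the first step of an epoch the mask is fresh, so $\E\|MAz\|^2\ge pa\|z\|_A^2$. Each new epoch thus multiplies the expected squared $A$-norm by at most $1-pa$. Apply this to both columns of $\Phi$.
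\end{proof}

In particular, $\E\|z_t\|^2\le K$, and \eqref{eq:R} is well defined for fields of at most quadratic growth. Since $\Phi(t,s+1)M_sA=\Phi(t,s+1)-\Phi(t,s)$, the stationary cell satisfies
\begin{equation}\label{eq:telescope}
\sum_{s<t}\Phi(t,s+1)M_sA=I\qquad\text{almost surely}.
\end{equation}
Hence $\cR$ vanishes on constant fields.

\subsection{Proof of Lemma~\ref{lem:ratchet}}
\begin{proof}
Here $O(\cdot)$ refers to $a\to0$ with $p$ and $k$ fixed. Let $M=\operatorname{diag}(m_1,m_2)$ be the mask of the epoch $\{0,\dots,k-1\}$, and put $Q:=I-MA$. By periodicity, the double sum in $\cR$ can be taken over $0\le s<k$ and $t>s$ instead of $0\le t<k$ and $s<t$. Averaging over later epochs gives
\begin{equation}\label{eq:J}
\cR(\phi)=\frac1k\sum_{s=0}^{k-1}\E\big[(I-J_s)\phi(z_s)\big],\qquad J_s:=A\Big(\sum_{i=0}^{k-s-2}Q^i+\Omega\,Q^{k-s-1}\Big)M,
\end{equation}
where
\[
\Omega:=\sum_{t\ge k}\E\Phi(t,k)=\Big(\sum_{i=0}^{k-1}\E Q^i\Big)(I-\E Q^k)^{-1}.
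\]
Since $I-\E Q^k=kpA+O(a^2)$, we have $A\Omega=I/p+O(a)$. Thus
\begin{equation}\label{eq:Japprox}
J_s=M/p+O(a).
\end{equation}

Next, let $\Sigma_s:=\E[z_sz_s^\top\mid M]$ for $0\le s\le k$. The matrix $\Sigma_0$ does not depend on $M$. We have $\Sigma_{s+1}=Q\Sigma_sQ^\top+M$ and $\E\Sigma_k=\Sigma_0$. To approximate $\Sigma_0$, define
\[
P:=\frac a4\begin{pmatrix}2&p\\p&2\end{pmatrix},\qquad \Sigma^*:=A^{-1}\big(\tfrac12I+P\big),\qquad \psi:=2m_1m_2-p(m_1+m_2).
\]
The matrices $A$ and $P$ commute, and direct multiplication gives
\begin{equation}\label{eq:increment}
Q\Sigma^*Q^\top+M-\Sigma^*=\tfrac12MAM-MP-PM+MPAM=\frac{a\psi}4\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(a^2).
\end{equation}
In the recursion $\Sigma\mapsto Q\Sigma Q^\top+M$, each increment is the preceding one multiplied by $Q$ on the left and $Q^\top$ on the right. Starting from $\Sigma^*$, all $k$ increments therefore have the form \eqref{eq:increment}. As $\E\psi=0$, the averaged $k$-step map moves $\Sigma^*$ by $O(a^2)$.

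This map is affine and fixes $\Sigma_0$. The identity minus its linear part is
\[
\Sigma\mapsto kp(A\Sigma+\Sigma A)+O(a^2\|\Sigma\|),
\]
whose inverse has norm $O(1/a)$. Hence $\Sigma_0=\Sigma^*+O(a)$. Replacing $\Sigma^*$ by $\Sigma_0$ changes the left side of \eqref{eq:increment} by $O(a^2)$. We conclude that
\[
\E[\phi_2(z_s)\mid M]=\Big(\one^\top\Sigma_0\one+\frac{sa\psi}2+O(a^2)\Big)\one .
\]
Insert this into \eqref{eq:J}. The first term contributes exactly zero, because $\cR$ vanishes on constants. By \eqref{eq:Japprox},
\[
\cR(\phi_2)=\frac{(k-1)a}4\,\E\big[\psi\,(I-M/p)\big]\one+O(a^2).
\]
Finally, $\E\psi=0$ and $\E[\psi\mid m_i=1]=p(1-p)$ for $i=1,2$. This proves \eqref{eq:ratchet}.

Now fix a small $a$, so that $\cR(\phi_2)\ne0$. As $\nu\to0$, the fields $2\nu^{-2}(1-\cos(\nu\ip\one z))\one$ converge pointwise to $\phi_2$ and are dominated in norm by it. By dominated convergence, $\cR(\cos(\nu\ip\one\cdot)\one)\ne0$ for some $\nu>0$. It remains to take $h_0$ small.
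\end{proof}

\section{Proof of the lower bound under per-epoch randomization}\label{app:main}
Throughout, $\alpha$ is sufficiently small and $N:=T^8$. We begin with a deterministic lemma. It says that a weak periodic feedback can be balanced so that a linear recursion adds up its inputs.

\begin{lemma}\label{lem:integrator}
Let $H(t,s)$, for integers $s\le t$, satisfy $H(t+k,s+k)=H(t,s)$ and $|H(t,s)|\le K\alpha^2\rho^{t-s}$. For small $\alpha$, there is a real number
\[
c_0=\frac1k\sum_{t=0}^{k-1}\sum_{s\le t}H(t,s)+O(\alpha^4)
\]
such that, for any inputs $F_t$, the solution of
\[
u_0=0,\qquad u_{t+1}=(1-c_0)u_t+\sum_{s=0}^tH(t,s)u_s+F_t
\]
is $u_t=\sum_{s=0}^{t-1}\Gamma(t,s)F_s$, with $\Gamma(t,s)=1+O(\alpha^2)$ uniformly in $t>s$.
\end{lemma}
\begin{proof}
On $k$-periodic sequences, consider the operator $u\mapsto\big(u_t-u_{t+1}+\sum_{s\le t}H(t,s)u_s\big)_t$. For $H=0$ it has the simple eigenvalue $0$, with constant left and right eigenvectors. The perturbation is real and has norm $O(\alpha^2)$. First-order perturbation of a simple eigenvalue gives a real eigenvalue $c_0$ of the stated form, with an eigenvector $\bar u_t=1+O(\alpha^2)$. Thus
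\[
\bar u_{t+1}=(1-c_0)\bar u_t+\sum_{s\le t}H(t,s)\bar u_s .
\]
Let $F$ be a unit impulse at time $s_0$. Extend $u$ by zero to negative times, and put $d_t:=u_{t+1}/\bar u_{t+1}-u_t/\bar u_t$. Subtracting $u_t/\bar u_t$ times the last display from the recursion gives
\[
\bar u_{t+1}d_t=F_t-\sum_{i<t}d_i\sum_{s\le i}H(t,s)\bar u_s .
\]
So $d_t=0$ for $t<s_0$, and $d_{s_0}=1+O(\alpha^2)$. For $t>s_0$, we have $|d_t|\le K\alpha^2\sum_{i<t}\rho^{t-i}|d_i|$. Sum this inequality over any finite range $s_0<t\le t_1$ and rearrange. The result is $\sum_{t>s_0}|d_t|=O(\alpha^2)$. Hence $u_t=\bar u_t\sum_{i<t}d_i=1+O(\alpha^2)$ for all $t>s_0$.
\end{proof}

\subsection{Choice of $c$ and strong convexity}
For a cell \eqref{eq:cell}, define $g_t:=Ab-\eta\nabla h(z_t)$ and
\begin{equation}\label{eq:kappa}
\kappa(t,s):=g_t^\top\Phi(t,s+1)M_sg_s\quad(s<t),\qquad \kappa(t,t):=2\eta\,b^\top\nabla h(z_t)-b^\top Ab .
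\end{equation}
Let $H^\infty(t,s):=\E\kappa(t,s)$ in the stationary cell. Since $\|g_t\|\le K\alpha$, Lemma~\ref{lem:decay} gives $|H^\infty(t,s)|\le K\alpha^2\rho^{t-s}$. By \eqref{eq:telescope},
\[
\sum_{s\le t}\kappa(t,s)=\eta\,b^\top R_t(\nabla h)+\eta^2\,\nabla h(z_t)^\top\sum_{s<t}\Phi(t,s+1)M_s\nabla h(z_s).
\]
The row sums of $H^\infty$ therefore average to $\alpha^3\|\cR\|+O(\alpha^4)$ over an epoch. Let $\bar t$ be the first iteration of the epoch containing $t$, and set
\begin{equation}\label{eq:H}
H(t,s):=pH^\infty(t,s)-\eta(1-p)\big(1_{\{s=t\}}-1_{\{s=\bar t\}}\big).
\end{equation}
The second term has zero row sums. Apply Lemma~\ref{lem:integrator} to $H$, and in \eqref{eq:f} choose
\[
c:=c_0/p=\alpha^3\|\cR\|+O(\alpha^4).
\]
This number does not depend on $N$, $T$ or $\sigma$.

Consider the Hessian of $f$ in the variables $(u,y^1,\dots,y^N,v^\perp)$. Its $y$ block lies between $(a/2)I$ and $(7a/2)I$, and its $v^\perp$ block is $\eta I$. Its $uu$ entry is $c+O(\eta^2)$. The only nonzero mixed block is the $uy$ block. It has entries $\eta N^{-1/2}\cos(\eta\theta)\nabla h(y^j)$ and norm at most $K\eta$. Its contribution to the quadratic form in a direction $(\dot u,\dot y)$ is thus at most $\frac a4\|\dot y\|^2+K\eta^2\dot u^2$ in absolute value.

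As $\eta^2=\alpha^4$, the Hessian lies between $(c/2)I$ and $4aI$ for small $\alpha$. The change of variables from $w$ is linear and within $\alpha$ of an isometry in operator norm. Hence $f$ is $(c/4)$-strongly convex and $5a$-smooth. Also $f(0)=0$ and $\nabla f(0)=0$.

Put $\lambda_0:=c/(4\gamma)\le G$. For $\lambda\le\lambda_0$, the function $f_0(w):=f(w)-\gamma\lambda\|w\|^2/2$ is convex and $\min(1,\gamma G)$-smooth.

\subsection{The datasets}\label{app:data}
Let $f_1$ be the infimal convolution of $f_0$ with $(B/\sigma)\|\cdot\|$. Its convex conjugate is that of $f_0$ restricted to the ball of radius $B/\sigma$. Therefore $f_1$ is convex, $\gamma G$-smooth and $(B/\sigma)$-Lipschitz, and $\nabla f_1=\nabla f_0$ wherever $\|\nabla f_0\|\le B/\sigma$.

In the original units, let $X$ consist of $n$ examples with loss $(\sigma_0^2/\gamma)f_1(w/\sigma_0)$. This loss is convex, $G$-smooth and $C$-Lipschitz. The added example has loss $-(2C/\sqrt p)\ip ev$ for Theorem~\ref{thm:main}, and $-xC\ip ev$ for Corollary~\ref{cor:rec}. The datasets are admissible.

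Return to units of $\sigma_0$ and replace $\xi_t$ by $-\xi_t$. We use $M_t$ and $\xi_t$ also for their restrictions to the block under discussion. Let $\hat p_t:=\|M_te\|^2$, so that $\E(\hat p_t-p)^2\le K/N$. The added example moves $v$ by $\chi_tM_te$, where
\[
\chi_t:=\frac{\pi_t\,\chi(\hat p_t)}\sigma,\qquad \chi(\hat p):=\min\big(2p^{-1/2},\hat p^{-1/2}\big)\quad\text{or}\quad\chi(\hat p):=x,
\]
and $\pi_t\sim\text{Bernoulli}(q)$ indicates that it is sampled. For the run on $X$, take $\chi\equiv0$. In all three cases, $|\chi|\le2/\sqrt p$ and $\hat p\mapsto\hat p\chi(\hat p)$ is $K$-Lipschitz.

It suffices to analyze the recursion
\begin{equation}\label{eq:ideal}
w_{t+1}=w_t-M_t\nabla f(w_t)+\chi_tM_te+M_t\xi_t,\qquad w_0=0 .
\end{equation}
Indeed, the actual run has $(|\cB_t\cap X|/B)\nabla f_1$ in place of $\nabla f_0$. Fix $T$ and $\sigma$, and let $n\to\infty$. The factors $|\cB_t\cap X|/B$ tend to one in probability, and $\nabla f_1=\nabla f_0$ on balls of growing radius. By induction on $t$, the actual iterates converge in probability to those of \eqref{eq:ideal}, uniformly over the above choices of $\chi$.

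For $q=1$, the two recursions coincide as long as $\|\nabla f_0(w_t)\|\le n/\sigma$. Since $f$ is nonnegative and $1$-smooth, a masked gradient step does not increase it, and $\sqrt f$ is $1$-Lipschitz. Therefore
\[
\|\nabla f_0(w_t)\|\le\|w_t\|\le\sqrt{8f(w_t)/c}\le\sqrt{8/c}\,\sum_{s<T}(\|\xi_s\|+1).
\]
By Markov's inequality, with $n=\lceil\sigma T^2\sqrt d\rceil$ the recursions coincide up to time $T$ with probability at least $1-6/(T\sqrt c)$.

\subsection{Linearizing the cells}
Let $z_t^j$ solve \eqref{eq:cell} from $z_0^j=0$, with the actual masks and noise of cell $j$. Let $\kappa^j$ be the corresponding quantity \eqref{eq:kappa}. Define
\[
H^N(t,s):=\frac1N\sum_j\kappa^j(t,s),\qquad W_t:=\frac1{\sqrt N}\sum_j\omega(z^j_t),\qquad \omega(z):=b^\top Az-\eta h(z).
\]
Put $U_t:=\max_{s\le t}|u_s|$, and write $\partial_uf$ for the derivative of $f$ along $e$, with the cells $w^j$ held fixed.

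\begin{lemma}\label{lem:linear}
Along \eqref{eq:ideal},
\[
\partial_uf(w_t)=cu_t-W_t-\sum_{s=0}^tH^N(t,s)u_s+\mathrm{Rem}_t,\qquad |\mathrm{Rem}_t|\le\frac{\Xi_tU_t^2}{\sqrt N},
\]
where $\Xi_t\ge0$ depends only on the masks before time $t$, and $\E\Xi_t\le K$.
\end{lemma}
\begin{proof}
Fix a cell and drop its index. Put $D_t:=y_t-z_t$, $\Theta:=U_t/\sqrt N$ and $\Pi_t:=1+\sum_{s=0}^{t-1}\|\Phi(t,s+1)\|$. We have $D_0=0$ and
\[
D_{s+1}=(I-M_sA)D_s-\sin(\eta\theta_s)M_s\nabla h(y_s)-(\theta_{s+1}-\theta_s)b .
\]
Hence $\|D_s\|\le K\Theta\Pi_s$ for $s\le t$. Solving the same recursion for $D_t+\theta_tb$ gives
\[
D_t+\theta_tb=\sum_{s=0}^{t-1}\Phi(t,s+1)M_s\big(\theta_sAb-\sin(\eta\theta_s)\nabla h(y_s)\big).
\]
The vector in parentheses differs from $\theta_sg_s$ by at most $K\Theta^2\Pi_s$. Therefore
\begin{equation}\label{eq:Dlinear}
\Big\|D_t+\theta_tb-\sum_{s=0}^{t-1}\Phi(t,s+1)M_sg_s\theta_s\Big\|\le K\Theta^2\sum_{s=0}^{t-1}\|\Phi(t,s+1)\|\Pi_s .
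\end{equation}
Differentiating \eqref{eq:f} gives
\[
\partial_uf=cu+\frac1{\sqrt N}\sum_j\Big[\eta\cos(\eta\theta)h(y^j)-b^\top Ay^j-\sin(\eta\theta)\,b^\top\nabla h(y^j)\Big].
\]
By Taylor's theorem, the bracket at time $t$ equals
\[
-\omega(z_t)-g_t^\top D_t-\eta\theta_t\,b^\top\nabla h(z_t)
\]
up to an error of at most $K\Theta^2\Pi_t^2$. By \eqref{eq:Dlinear}, the bracket therefore equals $-\omega(z_t)-\sum_{s=0}^t\kappa(t,s)\theta_s$ up to an error of at most
\[
\Theta^2\cdot K\Big(\Pi_t^2+\sum_{s=0}^{t-1}\|\Phi(t,s+1)\|\Pi_s\Big).
\]
Let $\Xi_t$ be the average over the cells of the factor multiplying $\Theta^2$. Lemma~\ref{lem:decay} and Minkowski's inequality give $\E\Pi_s^2\le K$. The Cauchy--Schwarz inequality then gives $\E\Xi_t\le K$.
\end{proof}

Let $H^0(t,s)$ be the mean of \eqref{eq:kappa} for a cell with independent Bernoulli$(p)$ bits that starts from $z_0=0$.

\begin{lemma}\label{lem:moments}
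For $0\le s\le t<T$,
\[
\E\big|H^N(t,s)-H^0(t,s)\big|\le K\sqrt{T/N},\qquad \big|H^0(t,s)-H^\infty(t,s)\big|\le K\alpha^2\rho^t .
\]
Moreover, $\E W_t^2\le K\alpha^2$ and $|\E[\hat p_sW_s\,\hat p_tW_t]|\le K\alpha^2\rho^{t-s}$.
\end{lemma}
\begin{proof}
In one epoch, the four mask bits of two distinct cells are within total variation distance $K/N$ of independent Bernoulli$(p)$ bits. Over $T$ iterations, the distance is at most $KT/N$. The variables $\kappa^j$ are bounded, so $|\E(\kappa^i-H^0)(\kappa^j-H^0)|\le KT/N$ for $i\ne j$. Expanding the square of $H^N-H^0$ proves the first bound.

For the second, drive the stationary cell $z^\infty$ and the cell started from zero with the same masks and noise. At time $s$, they differ by $\Phi(s,0)z_0^\infty$. For $s<t$, the two values of $\kappa(t,s)$ thus differ by at most
\[
K\alpha^2\|\Phi(t,s+1)\|\big(\|\Phi(s,0)\|+\|\Phi(t,0)\|\big)\|z_0^\infty\|.
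\]
For $s=t$, they differ by at most $K\alpha^2\|\Phi(t,0)\|\|z_0^\infty\|$. Take expectations and apply Lemma~\ref{lem:decay} by successive conditioning.

Finally, $\omega$ is odd and $K\alpha$-Lipschitz. Given the masks, the processes $z^j$ are independent centered Gaussian processes, so terms from different cells contribute nothing to $\E[W_sW_t\mid\text{masks}]$. Within a cell, $z_t=\Phi(t,s)z_s+z'$, where $z'$ is conditionally independent of $z_s$. Hence $\E[\omega(z_s)\omega(z')\mid\text{masks}]=0$, and
\[
\big|\E[\omega(z_s)\omega(z_t)\mid\text{masks}]\big|\le K\alpha^2\|\Phi(t,s)\|\,\E[\|z_s\|^2\mid\text{masks}].
\]
The factors $\hat p_s,\hat p_t\in[0,1]$ are functions of the masks. Lemma~\ref{lem:decay} gives the last two bounds.
\end{proof}

\subsection{The recursion for $u$}
Put $\varphi_t:=\partial_uf(w_t)-\eta u_t-\chi_t$. The $v$ block of \eqref{eq:ideal} is
\begin{equation}\label{eq:v}
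v_{t+1}=(I-\eta M_t)v_t+M_t\xi_t-\varphi_tM_te .
\end{equation}
Taking the inner product with $e$ gives
\begin{equation}\label{eq:u}
u_{t+1}-u_t=-\hat p_t\,\partial_uf(w_t)+\hat p_t\chi_t+\ip{M_te}{\xi_t}-\eta\ip{M_te}{v_t^\perp}.
\end{equation}
The vector $v_t-v_{\bar t}$ is supported on the current mask, so
\begin{equation}\label{eq:within}
\ip{M_te}{v_t^\perp}=\ip{M_te}{v_{\bar t}^\perp}+(1-\hat p_t)(u_t-u_{\bar t}).
\end{equation}
Let $v^\circ$ solve \eqref{eq:v} from zero without the last term. Given the masks, each coordinate of $v^\circ_t$ is centered and has variance at most $1/\eta$. With $\Psi(t,s):=\prod_{i=s}^{t-1}(I-\eta M_i)$, linearity gives
\begin{equation}\label{eq:start}
\ip{M_te}{v_{\bar t}^\perp}=V_t-\sum_{s=0}^{\bar t-1}\varphi_s\,\iota_{t,s},
\end{equation}
where $V_t:=\ip{M_te}{(v_{\bar t}^\circ)^\perp}$ and $\iota_{t,s}:=\ip{M_te}{(\Psi(\bar t,s+1)M_se)^\perp}$.

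For a fixed vector $\tilde v\perp e$, exchangeability of the mask implies that $\ip{M_te}{\tilde v}$ has mean zero and second moment at most $\|\tilde v\|^2/N$. The mask $M_t$ is independent of everything before time $\bar t$. Consequently:
\begin{itemize}
\item $\E V_t^2\le1/\eta$, and the values of $V_t$ in different epochs are orthogonal in $L^2$;
\item the conditional mean of $|\iota_{t,s}|$, given everything before time $\bar t$, is at most $N^{-1/2}$.
\end{itemize}

Substituting Lemma~\ref{lem:linear}, \eqref{eq:within} and \eqref{eq:start} into \eqref{eq:u} yields the exact identity
\begin{equation}\label{eq:volterra}
u_{t+1}=(1-c_0)u_t+\sum_{s=0}^tH(t,s)u_s+F_t+E_t+E_t',
\end{equation}
with $H$ from \eqref{eq:H} and
\begin{align*}
F_t&:=\ip{M_te}{\xi_t}+\hat p_t\chi_t+\hat p_tW_t-\eta V_t,\\
E_t&:=(\hat p_t-p)\Big[-cu_t+\sum_{s=0}^tH^N(t,s)u_s+\eta(u_t-u_{\bar t})\Big]+p\sum_{s=0}^t(H^N-H^0)(t,s)u_s\\
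&\qquad+\eta\sum_{s=0}^{\bar t-1}\varphi_s\iota_{t,s}-\hat p_t\mathrm{Rem}_t,\\
E_t'&:=p\sum_{s=0}^t(H^0-H^\infty)(t,s)u_s .
\end{align*}

\begin{lemma}\label{lem:errors}
There is an event $\mathcal G$ with $\Pr[\mathcal G]\ge1-KT^{-1/4}$ and $\E\big[1_{\mathcal G}\sum_{t<T}(|E_t|+|E'_t|)\big]\le K$.
\end{lemma}
\begin{proof}
While $U_s\le\sqrt N$, Lemma~\ref{lem:linear} gives $|\varphi_s|\le\Xi_s'(1+U_s)$, where
\[
\Xi_s':=K\Big(1+|W_s|+\sum_{i=0}^s|H^N(s,i)|+\Xi_s\Big).
\]
This variable has mean at most $K$ and is determined by the masks and noise before time $s$. Also $|H^N(t,s)|\le K$ always. Define
\[
\Lambda:=K\sum_{t<T}\Big[T|\hat p_t-p|+\sum_{s=0}^t|(H^N-H^0)(t,s)|+\sum_{s=0}^{\bar t-1}\Xi_s'|\iota_{t,s}|\Big],\qquad \Lambda':=\frac1{\sqrt N}\sum_{t<T}\Xi_t .
\]
Whenever $t<T$ and $U_t\le\sqrt N$, we have
\begin{equation}\label{eq:Ebound}
\sum_{s\le t}|E_s|\le\Lambda(1+U_t)+\Lambda'U_t^2 .
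\end{equation}
The preceding estimates give $\E\Lambda\le KT^{5/2}/\sqrt N=KT^{-3/2}$ and $\E\Lambda'\le KT^{-3}$. Lemma~\ref{lem:moments} also gives
\begin{equation}\label{eq:Eprime}
|E_s'|\le K\alpha^2(s+1)\rho^sU_s .
\end{equation}
Let $Y_t:=1+\sum_{s<t}|F_s|$. Since $\sigma\ge1$, we have $\E Y_t\le K(t+1)$. Define
\[
\mathcal G:=\big\{4Y_T\le T^{5/4},\ \ \Lambda\le\tfrac14T^{-5/4},\ \ \Lambda'\le\tfrac12T^{-5/2}\big\}.
\]
Markov's inequality gives the stated probability.

We claim that $U_t\le4Y_t$ on $\mathcal G$ for all $t\le T$. This holds at $t=0$. Suppose it holds up to some $t<T$. Then $U_t\le T^{5/4}\le\sqrt N$, so \eqref{eq:Ebound} gives $\sum_{s\le t}|E_s|\le1$. For small $\alpha$, \eqref{eq:Eprime} gives $\sum_{s\le t}|E_s'|\le Y_t$. Apply Lemma~\ref{lem:integrator} to \eqref{eq:volterra} along each sample path, using $|\Gamma|\le2$:
\[
|u_{t+1}|\le2\Big(\sum_{s\le t}|F_s|+1+Y_t\Big)\le4Y_{t+1}.
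\]
This proves the claim. On $\mathcal G$, the total error is therefore at most $1+K\sum_{s<T}(s+1)\rho^sY_s$, which has mean at most $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rec}]
In the rescaled units, let $S(w):=u/\sqrt{pT}$. By Lemma~\ref{lem:integrator} and \eqref{eq:volterra},
\[
S(w_T)=\frac1{\sqrt{pT}}\sum_{s<T}\Gamma_s(F_s+E_s+E_s'),
\]
where the numbers $\Gamma_s:=\Gamma(T,s)=1+O(\alpha^2)$ are deterministic. We estimate the four kinds of contribution.

\emph{Direct noise.} We can write $\ip{M_se}{\xi_s}=\sqrt{\hat p_s}\,Z_s$, where the $Z_s$ are independent standard normal variables that are independent of the masks. Put $Z:=T^{-1/2}\sum_{s<T}Z_s$. The contribution of these terms is within $K(\alpha^2+N^{-1/2})$ of $Z$ in $L^2$.

\emph{The added example.} Since $\hat p\chi(\hat p)$ is $K$-Lipschitz and $\pi_s$ is independent of the masks,
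\[
\E\big|\Gamma_s\hat p_s\chi_s-\pi_s\,p\chi(p)/\sigma\big|\le K(\alpha^2+N^{-1/2})\,q/\sigma .
\]
Also $\E|\sum_s\pi_s-qT|\le\sqrt{qT}$. The contribution of the terms $\hat p_s\chi_s$ is thus within
\[
K\mu\big(\alpha^2+N^{-1/2}+(qT)^{-1/2}\big)
\]
of $\sqrt p\,\chi(p)\mu$ in $L^1$. This center equals $\mu$ for Theorem~\ref{thm:main} and $x\sqrt p\,\mu$ for Corollary~\ref{cor:rec}. For the run on $X$, the contribution is exactly zero.

\emph{Indirect noise.} By the covariance bound in Lemma~\ref{lem:moments}, the terms $\hat p_sW_s$ contribute at most $K\alpha$ in $L^2$. By orthogonality across epochs, the terms $\eta V_s$ contribute at most $K\sqrt\eta=K\alpha$ in $L^2$.

\emph{Errors.} On $\mathcal G$, the terms $E_s+E_s'$ contribute at most $K/\sqrt T$ in $L^1$, by Lemma~\ref{lem:errors}.

By Markov's inequality, each of the required failure probabilities for \eqref{eq:ideal} is at most
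\[
KT^{-1/4}+K\zeta^{-1}\big(\alpha+(qT)^{-1/2}\big).
\]
First choose $\alpha$, which fixes $\lambda_0$, and then choose $T_0$, so that this is at most $\zeta/2$ for $T\ge T_0$. By Appendix~\ref{app:data}, the same argument with $\zeta/2$ in place of $\zeta$ gives the claims for the actual runs when $n$ is large enough. For $q=1$, it suffices to take $n=\lceil\sigma T^2\sqrt d\rceil=O(\sigma T^6)$, after increasing $T_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Put $s_*:=\varepsilon/\mu+\mu/2$. The standard normal density is at most one, so \eqref{eq:main} gives
\[
\Pr[S(w_T')>s_*]\ge\Pr[Z>s_*-\mu]-\zeta(2+\mu),\qquad \Pr[S(w_T)>s_*]\le\Pr[Z>s_*]+2\zeta .
\]
Subtract $e^\varepsilon$ times the second inequality from the first.
\end{proof}

\section{Proof of divergence on a convex function}\label{app:diverge}
We first recall the proof of \eqref{eq:convexrate}. Let $k=1$ and $p':=\lceil pd\rceil/d\ge p$. Conditionally on $w_t$,
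\[
\E\|w_{t+1}-w^*\|^2=\|w_t-w^*\|^2-2\gamma p'\ip{\nabla\cL(w_t)}{w_t-w^*}+\gamma^2p'\big(\|\nabla\cL(w_t)\|^2+\sigma^2d\big).
\]
The inner product is at least $\|\nabla\cL(w_t)\|^2/G$, and it is also at least $\cL(w_t)-\cL(w^*)$. Use each bound once and sum over $t$.

\subsection{Proof of Theorem~\ref{thm:diverge}}
\begin{proof}
Keep $a,h,b,\eta,\theta$ and $y^j$ from Section~\ref{sec:construction}. Now $N\ge\alpha^{-8}$ is a constant, to be fixed below. Define
\[
f(w):=\sum_{j=1}^N\Big[\frac12(y^j)^\top Ay^j+\eta h(y^j)\Big]+\alpha^4N\sqrt{1+\theta^2},\qquad \cL(w):=\gamma\sigma^2f\Big(\frac w{\gamma\sigma}\Big).
\]
Since $\|\nabla^2h\|\le a/2$, the function $f$ is convex, and it is $5a$-smooth for small $\alpha$. Hence $\cL$ is $G$-smooth. The function $f$ depends only on $(\theta,y^1,\dots,y^N)$ and is coercive in these variables, so it attains its minimum. In units of $\gamma\sigma$, the iteration is $w_{t+1}=w_t-M_t\nabla f(w_t)+M_t\xi_t$. As $f\ge\alpha^4N\theta-KN$, it suffices to prove that $\liminf_T\E\theta_T/T>0$.

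Let $\bar g_t:=\frac1N\sum_j\big(Ay_t^j+\eta\nabla h(y_t^j)\big)$ and $\Delta_t:=\theta_{t+1}-\theta_t$. Then
\begin{equation}\label{eq:drift}
\Delta_t=\hat p_t\Big(b^\top\bar g_t-\frac{\alpha^4\theta_t}{\sqrt{1+\theta_t^2}}\Big)+\frac{\ip{M_te}{\xi_t}}{\sqrt N}.
\end{equation}
As before, let $z_t^j$ solve \eqref{eq:cell} from zero with the masks and noise of cell $j$. For each cell, $D_t:=y_t-z_t$ satisfies
\begin{equation}\label{eq:Ddiv}
D_t=-\sum_{s=0}^{t-1}\Phi(t,s+1)\big(\eta M_s\nabla h(y_s)+\Delta_sb\big).
\end{equation}
Lemma~\ref{lem:decay} gives $\|D_t\|_{L^2}\le K(\eta+\alpha\max_{s<t}\|\Delta_s\|_{L^2})$. The $z^j_t$ are independent and centered given the masks, so their average has $L^2$ norm at most $K/\sqrt N\le K\alpha^4$. Thus \eqref{eq:drift} implies
\[
\|\Delta_t\|_{L^2}\le K\alpha^3+K\alpha^2\max_{s<t}\|\Delta_s\|_{L^2}.
\]
For small $\alpha$, induction gives the following bounds, uniformly in $t$:
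\[
\|\Delta_t\|_{L^2}\le K\alpha^3,\qquad \|D_t\|_{L^2}\le K\alpha^2,\qquad \|\bar g_t\|_{L^2}\le K\alpha^2 .
\]
In particular, the gradient stays bounded in mean square.

Let $R_t^0$ be the expression $R_t(\nabla h)$ from \eqref{eq:R} for the cell started from zero, with the sum restricted to $s\ge0$. In \eqref{eq:Ddiv}, replace $\nabla h(y_s)$ by $\nabla h(z_s)$ and drop $\Delta_sb$. By Lemma~\ref{lem:decay}, the error is at most $K\alpha^4$ in $L^2$. Therefore
\[
\big\|Ay_t+\eta\nabla h(y_t)-Az_t-\eta R_t^0\big\|_{L^2}\le K\alpha^4 .
\]
Take expectations in \eqref{eq:drift}, using $\E z_t=0$ and $\|\hat p_t-p\|_{L^2}\le K\alpha^4$. This gives
\begin{equation}\label{eq:meandrift}
\E\Delta_t\ge p\,\eta\,b^\top\E R_t^0-K\alpha^4 .
\end{equation}

Let $\cR_N$ be the value of $\cR(\nabla h)$ when the two mask bits have their actual joint law in place of the product law. Couple the cell started from zero with the corresponding stationary cell, as in Lemma~\ref{lem:moments}. This gives $\|\E R_t^0-\E R_t(\nabla h)\|\le K(t+1)\rho^t$, uniformly over all laws allowed in Lemma~\ref{lem:decay}. So the epoch averages of $\E R_t^0$ converge to $\cR_N$, uniformly in the law.

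Each $\E R_t^0$ is a polynomial in the four probabilities that define the law, and these tend to their product values as $N\to\infty$. Hence $\cR_N\to\cR$. Fix $N\ge\alpha^{-8}$ with $\|\cR_N-\cR\|\le\alpha$. Averaging \eqref{eq:meandrift} over $t<T$ gives
\[
\liminf_{T\to\infty}\frac{\E\theta_T}T\ge p\|\cR\|\alpha^3-K\alpha^4,
\]
which is positive for small $\alpha$.
\end{proof}

\end{document}
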